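# FROM SCORE GAPS TO OPTIMAL POST HOC CERTIFICATES

Claude

*Autonomous unpublished manuscript*

## Abstract

A post hoc certificate bounds how much any exchange of examples could improve a selected training subset after retraining. The certificate of Anonymous (2026) adds a single curvature correction to the largest predicted gain, so every exchange pays for the worst Hessian heterogeneity in the neighbourhood. We ask how small the correction can be. An exchange that uses an example far from the selection threshold loses that distance in predicted gain, and this loss can pay for the example's heterogeneity. The resulting certificate uses sorting and an eigenvalue test, and contains the earlier theorem as a special case. For every profile of heterogeneity against score gap, its correction is exactly optimal in the worst case, and no polynomial-time certificate has smaller worst-case slack unless P = NP. When heterogeneity accumulates at rate $\kappa$ over gaps up to $\gamma$, the correction for exchanging $q$ of $k$ examples is $2\gamma(q/k)/(e^{2/\kappa}-1)$. The earlier theorem can need $\kappa\gamma q/k$ even with its best constants. For noisy least squares in dimension $p$, with a strongly convex target satisfying an observable smallness condition, the additive correction is $\widetilde O(p^2/k^2)$ at every radius.

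## 1 Introduction

Influence-based selectors rank examples by derivatives at one trained model (Koh & Liang, 2017; Xia et al., 2024). Anonymous (2026), cited below as LS, showed that such scores can also certify a returned size-$k$ subset $S$. Let $\Gamma_q$ be the largest predicted gain from exchanging $q$ examples. LS Theorem 4.2 bounds the regret after retraining by

$$\mathrm{Reg}_k(S)\le\max\Big\{0,\max_q\big[\Gamma_q+2P_q(q/k)^2\big]\Big\},\qquad P_q=\max_{0\le z\le\bar z_q}\{-m_qz^2+\beta_qz\}.\tag{1}$$

Here $m_q$ is a curvature margin, $\beta_q$ measures differences between example Hessians, and $\bar z_q$ caps the model response.

This bound adds the largest prediction to the largest remainder, although different exchanges may attain them. Its constants are also verified inside a region containing all retrained models. For ordinary least squares in dimension $p\ge2$, that verification fails once $q\ge k/(p-1)$.

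Our starting point is that sorting supplies a second source of suppression besides target curvature. Each departure from the best predicted exchange costs a known score gap. Spending these gaps example by example leaves target curvature to absorb mainly the heterogeneity of nearly tied examples.

1. **A stronger certificate.** Theorem 4.3 discounts each example's heterogeneity by its gap. It implies (1), and it neither retrains nor enumerates alternatives. For least-squares and softmax heads with positive net target curvature, it needs no containing region.
2. **An exactly optimal correction.** Theorem 6.1 matches the correction, including its constant, for every heterogeneity profile, and shows that smaller worst-case slack is NP-hard to achieve. Every uniform remainder bound, including (1), can be exponentially worse (Proposition 6.2).
3. **Guarantees without a radius penalty.** Theorem 5.1 charges only for near ties, and Proposition 5.2 bounds its distance from the true regret. Theorem 6.3 evaluates this charge for noisy regression, simultaneously over selectors, targets and radii.

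## 2 Background and Motivation

### 2.1 Background

**Retraining approximations and audits.** Giordano et al. (2019) and Broderick et al. (2020) bound linearization error uniformly over data changes. Rubinstein & Hopkins (2026) give sharper error bounds under local conditions. Moitra & Rohatgi (2023) and Rubinstein & Hopkins (2025) certify deletion effects on regression coefficients, and Konrad & Kuschnig (2026) optimize such effects exactly when they are linear-fractional. Weiner et al. (2026) compare a score gap with a uniform error bound to screen single deletions. Their guarantee is agreement with greedy search.

**One-sided certificates.** For concave utility, the Frank–Wolfe gap bounds regret (Jaggi, 2013). LS is the closest work and supplies our decision problem. We also take two ideas from it: target curvature can absorb heterogeneity, and endpoint stationarity can be paired with a response vector (LS Appendix I). Both its path bounds and its endpoint bounds use one heterogeneity constant per radius.

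**Diagonal corrections and margins.** Adding a diagonal term to a Boolean quadratic is a classical way to convexify it (Hammer & Rubin, 1970). Beck & Teboulle (2000) certify global optimality by comparing first-order slacks with curvature, and our zero-correction case is a condition of this type. Our profiles resemble the margin conditions of Mammen & Tsybakov (1999). We handle response caps with the usual trust-region multiplier (Moré & Sorensen, 1983).

### 2.2 Motivation

Suppose retraining shifts an example's score by $e$, and using the example forfeits a gap $g$. For every $\varepsilon>0$,

$$e-g\le\varepsilon+\frac{e^2}{4(\varepsilon+g)}.$$

The last term is quadratic in the model response, so target curvature can absorb its sum over examples. We seek the smallest $\varepsilon$ for which it does.

## 3 Selection Decisions and Score Gaps

### 3.1 Decision target and exchange families

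There are $N$ candidates and a budget $1\le k<N$. For $\theta\in\mathbb R^p$, let $L(\theta,w)=\sum_iw_i\ell_i(\theta)+r_0(\theta)$, with every term differentiable. The training rule returns a stationary point $\theta(w)$, and the utility is $F(w)=-R(\theta(w))$ for a target loss $R$. A size-$k$ set $T$ has weights $w_T=\mathbf 1_T/k$.

Fix $S$ and $1\le q\le q_{\max}=\min(k,N-k)$. The family $\mathcal C$ is either $\mathcal C_q$, the size-$k$ sets with $|T\setminus S|=q$, or $\mathcal C_{\le q}$, those with $|T\setminus S|\le q$. Its relaxation $\mathcal P$ consists of all $w\in[0,1/k]^N$ with $\sum_iw_i=1$ and with $\sum_{i\notin S}w_i$ respectively equal to or at most $q/k$. Define

$$\mathrm{Reg}_{\le q}(S)=\max_{T\in\mathcal C_{\le q}}F(w_T)-F(w_S),\qquad \mathrm{Reg}_k(S)=\mathrm{Reg}_{\le q_{\max}}(S).$$

### 3.2 Local scores and the gap inequality

Scores are computed at a reference weight $\bar w$, which is $w_S$ unless stated otherwise. With $\bar\theta=\theta(\bar w)$ and $H=\nabla^2_\theta L(\bar\theta,\bar w)\succ0$, put

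$$v=H^{-1}\nabla R(\bar\theta),\qquad h_i=v^\top\nabla\ell_i(\bar\theta),\qquad G=\max_{T\in\mathcal C}h^\top(w_T-\bar w).$$

At $w_S$, the value $G$ is $\Gamma_q$ on $\mathcal C_q$ and $\max\{0,\Gamma_1,\dots,\Gamma_q\}$ on $\mathcal C_{\le q}$.

Rank the examples by decreasing score, breaking ties in favour of $S$. Define the *sorted exchange* $T^*$ and two thresholds as follows.

- If $\mathcal C=\mathcal C_{\le q}$ contains the set of the first $k$ examples, then $T^*$ is that set, and $\tau_{\rm in}=\tau_{\rm out}$ is the $k$th score.
- Otherwise $T^*$ replaces the last $q$ members of $S$ by the first $q$ nonmembers. Then $\tau_{\rm out}$ is the lowest score added and $\tau_{\rm in}$ is the highest score removed.

The *gap* is $g_i=|h_i-\tau_{\rm in}|$ for $i\in S$ and $g_i=|h_i-\tau_{\rm out}|$ for $i\notin S$. Let $\hat g_i=0$ on $S\triangle T^*$ and $\hat g_i=g_i$ elsewhere.

**Lemma 3.1 (Gap inequality).** *Every $w\in\mathcal P$ satisfies $h^\top(w_{T^*}-w)\ge\sum_ig_i\,|(w_{T^*}-w)_i|$.*

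Proofs for Sections 3–5 are in Appendix A.

## 4 From Score Gaps to a Shared Certificate

### 4.1 Example-wise geometry

We replace the scalar $\beta_q$ by one matrix per example. Write $\langle A,X\rangle=\operatorname{tr}(AX)$.

**Assumption 4.1 (Example-wise geometry).** There are a symmetric matrix $M$, matrices $B_1,\dots,B_N\succeq0$ and $\rho\in[0,\infty]$ with the following property. For each $T\in\mathcal C$, with $d=w_T-\bar w$, some $X\succeq0$ satisfies $\operatorname{tr}X\le\rho^2$ and

$$F(w_T)-F(\bar w)\le h^\top d+\sum_i|d_i|\langle B_i,X\rangle^{1/2}-\tfrac12\langle M,X\rangle.\tag{2}$$

The matrix $X$ records the model response and is never computed. The assumption follows from the hypotheses of (1), and also from conditions involving only gradients.

**Lemma 4.2 (Path and endpoint routes).**

*(a) LS Assumption 4.1 at radius $q$ implies Assumption 4.1 on $\mathcal C_q$, with $M=m_qI$, $B_i=\beta_q^2I/4$ and $\rho=2\bar z_qq/k$.*

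*(b) Fix any reference $\bar w$, and let $\Omega$ contain $\theta(w_T)$ for all $T\in\mathcal C$. The choice $\Omega=\mathbb R^p$ is allowed. Suppose that for every $\theta=\bar\theta+u\in\Omega$ there is a scalar $e_0(\theta)$ such that*

$$R(\theta)-R(\bar\theta)-v^\top\nabla_\theta L(\theta,\bar w)\ge\tfrac12u^\top Mu,\tag{3}$$

$$\big(v^\top\nabla\ell_i(\theta)-h_i-e_0(\theta)\big)^2\le u^\top B_iu\quad\text{for all }i.\tag{4}$$

*Then Assumption 4.1 holds with $\rho=\sup_{\theta\in\Omega}\|\theta-\bar\theta\|$.*

### 4.2 The discounted correction and the main certificate

**Theorem 4.3 (Gap-discounted selection certificate).** *Let Assumption 4.1 hold at $w_S$. Suppose that $\varepsilon>0$ and $\nu\ge0$ satisfy*

$$\frac1{2k}\sum_{i\in S\triangle T}\frac{B_i}{\varepsilon+\hat g_i}\preceq M+\nu I\qquad\text{for all }T\in\mathcal C.\tag{5}$$

*Then every gain over $\mathcal C$ is at most $G+2\varepsilon q/k+\nu\rho^2/2$, where $0\cdot\infty=0$. Applying this to each $\mathcal C_q$ gives*

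$$\boxed{\mathrm{Reg}_k(S)\le\max\Big\{0,\max_q\Big[\Gamma_q+2\varepsilon_q\frac qk+\frac{\nu_q\rho_q^2}2\Big]\Big\}.}\tag{6}$$

*With the inputs of Lemma 4.2(a), the infimum of the radius-$q$ correction is at most $2P_q(q/k)^2$. Thus (6) implies (1).*

Either of two tests verifies (5) without enumeration.

- The *pooled test* extends the sum in (5) to all $i\in[N]$ and checks one matrix inequality.
- The *sorted test* adds the $q$ largest values of $\|B_i\|/(\varepsilon+\hat g_i)$ inside $S$ and the $q$ largest outside. It checks that the total is at most $2k(\lambda_{\min}(M)+\nu)$.

The sorted test already recovers (1). To evaluate the pooled test, suppose $M\succ0$. Call a nondecreasing $\varphi:[0,\infty)\to[0,\infty)$ with $\int_1^\infty\varphi(t)t^{-2}dt<\infty$ a *profile* of the instance if

$$\frac1k\sum_{i:\,\hat g_i\le t}B_i\preceq\varphi(t)M\qquad\text{for all }t\ge0.\tag{7}$$

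**Corollary 4.4 (Profile form).** *Under Assumption 4.1 at $w_S$ and (7), every gain over $\mathcal C$ is at most*

$$G+2\varepsilon_\varphi\frac qk,\qquad \varepsilon_\varphi=\inf\Big\{\varepsilon>0:\int_0^\infty\frac{\varphi(t)}{(\varepsilon+t)^2}\,dt\le2\Big\}.\tag{8}$$

*On $\mathcal C_{\le q}$, if (7) is known only with $g_i$ in place of $\hat g_i$, the bound holds with $2G$ in place of $G$.*

Direct integration gives the following values.

| Profile $\varphi(t)$ | $\varepsilon_\varphi$ |
|---|---|
| constant $\varphi_0$ | $\varphi_0/2$ |
| $\kappa t^\vartheta$, with $0<\vartheta<1$ | $\big(\pi\vartheta\kappa/(2\sin\pi\vartheta)\big)^{1/(1-\vartheta)}$ |
| $\kappa\min(t,\gamma)$ | $\gamma/(e^{2/\kappa}-1)$ |
| any profile with $\int_0^\infty\varphi(t)t^{-2}dt\le2$ | $0$ |

**Estimation errors and other responses.** The proofs apply to any vector $h$ satisfying (2), and a constant added to the right of (2) passes unchanged to the bound. The sampling and training allowances of LS Section 5 therefore carry over. With such a constant, Theorem 4.3 also contains the optimized endpoint bound of LS Proposition I.5 (Remark A.1).

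### 4.3 Computing the certificate without a containing region

**Proposition 4.5 (Global inputs for linear heads).** *Let $r_0=\lambda\|\theta\|^2/2$. At any reference with $H\succ0$, conditions (3) and (4) hold on the whole parameter space in both of the following cases.*

*(a) For $\ell_i=(x_i^\top\theta-y_i)^2/2$ and a differentiable $m$-strongly convex target, take $M=mI$ and $B_i=(x_i^\top v)^2x_ix_i^\top$.*

*(b) For softmax cross-entropy with features $x_i$, view $v$ as a weight matrix. Let $\alpha_i$ be the range of the entries of $v^\top x_i$, and let $K_i$ represent the quadratic form $U\mapsto\|U^\top x_i\|^2$. If $\nabla^2R\succeq M_R$ everywhere, take*

$$M=M_R-\tfrac12\sum_i\bar w_i\alpha_iK_i,\qquad B_i=\tfrac18\alpha_i^2K_i.$$

When $M\succ0$, one can take $\nu=0$, and the certificate is finite at every radius. For comparison, LS Corollary C.20 obtains a positive softmax margin when its two normalized parameters satisfy $x<1/64$ and $z<1/20$. Part (b) does so whenever $xz<\sqrt2$.

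**Shared gap certificate for a returned subset.** **(1)** Fit $\theta(w_S)$ and solve for $v$. **(2)** Sort the scores to obtain $G$ and the gaps. **(3)** Form $M$ and the $B_i$. **(4)** Bisect on $\varepsilon$, accepting a value if either test passes. **(5)** Return $G+2\varepsilon q/k+\nu\rho^2/2$.

## 5 Certification without a Radius Penalty

Theorem 4.3 charges $\varepsilon/k$ for every exchanged example. The next form charges only examples with small gaps, and it allows a fractional reference.

**Theorem 5.1 (Near-tie certificate).** *Let $\mathcal C=\mathcal C_{\le q}$, and let Assumption 4.1 hold at some $\bar w\in\mathcal P$. Choose $c_i\ge0$, positive whenever $B_i\ne0$, such that*

$$\frac1{2k}\sum_{i:\,B_i\ne0}\frac{B_i}{c_i}\preceq M.$$

*Then for every $\eta\in[0,1]$,*

$$\max_{T\in\mathcal C}F(w_T)-F(\bar w)\le(1+\eta)G+E,\qquad E=\frac1k\sum_i(c_i-\eta g_i)_+.\tag{9}$$

The bound (1) never falls below the largest local prediction, even when that prediction is far too high. Moving the reference removes this restriction.

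**Proposition 5.2 (Distance from the true regret).** *In Theorem 5.1, suppose also that $L(\cdot,w)$ has a unique stationary point for each $w\in\mathcal P$. Suppose $F$ is $C^2$, with $D^2F[e_i-e_j,e_i-e_j]\ge-\Lambda$ on $\mathcal P$ for all $i,j$ and some $\Lambda\ge0$. Then $U=F(\bar w)-F(w_S)+(1+\eta)G+E$ satisfies*

$$0\le U-\mathrm{Reg}_{\le q}(S)\le(1+\eta)G+E+\frac{\Lambda(p+2)}{16k^2}.$$

Here $G$ is the Frank–Wolfe gap at $\bar w$, which vanishes at every first-order stationary point of $F$ on $\mathcal P$. For smooth $F$, Frank–Wolfe iterations find a reference with $G\le\delta$ in $O(\delta^{-2})$ weighted fits (Lacoste-Julien, 2016). The choice $\bar w=w_S$ needs no additional fit.

## 6 Analytical Evaluation

We examine optimality, separation from uniform corrections, and dependence on dimension. Proofs are in Appendices B and C.

### 6.1 Optimality for every profile

Let $\mathcal I_\varphi$ be the class of instances with the following properties.

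- The losses are quadratics with Hessian spectra in $[1/2,3/2]$, and $r_0=0$ and $\nabla^2R=I$.
- The subset $S$ is top-$k$ under its own scores, so $G=0$ on $\mathcal C_{\le q}$.
- Matrices $B_i$ are supplied for which (3) and (4) hold globally with $M=I$, and (7) holds on $\mathcal C_{\le q}$.

**Theorem 6.1 (Exact optimality).** *Fix a profile $\varphi$, a rational $\omega\in(0,1]$ and $0<\varepsilon<\varepsilon_\varphi$. On rational instances of $\mathcal I_\varphi$ with $q/k=\omega$, it is NP-hard to distinguish*

$$\mathrm{Reg}_{\le q}(S)=0\qquad\text{from}\qquad\mathrm{Reg}_{\le q}(S)>2\varepsilon\, q/k.$$

*Consequently, the supremum of the regret over these instances is exactly $2\varepsilon_\varphi q/k$. Unless P = NP, no valid polynomial-time upper bound has slack at most $2\varepsilon q/k$ on all of them.*

The last statement allows algorithms that read the whole instance and retrain alternatives. The class does not bound example gradients, and the reduction uses gradients of polynomial size.

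### 6.2 Separation from uniform corrections

Call $D_q$ a *uniform correction* if $F(w_T)-F(w_S)-h^\top(w_T-w_S)\le D_q$ for all $T\in\mathcal C_q$. Every uniform two-sided error bound is one. So is $2P_q(q/k)^2$, for every valid choice of constants in (1).

**Proposition 6.2 (Exponential separation).** *Let $\varphi(t)=\kappa\min(t,\gamma)$ with $\kappa,\gamma>0$, and let $1\le q\le k/2$ and $\delta>0$. Some instance of $\mathcal I_\varphi$ with $p=2$ has $\Gamma_q=0$ and forces every uniform correction to satisfy*

$$D_q\ge(1-\delta)\kappa\gamma\,q/k.$$

*If $\kappa\le2$, Theorem 4.3 certifies zero regret on this instance.*

Throughout this class, (8) is at most $2\gamma(q/k)/(e^{2/\kappa}-1)$. The worst case of (1) is therefore larger by a factor of at least $\frac\kappa2(e^{2/\kappa}-1)$, which exceeds $10^7$ at $\kappa=0.1$.

### 6.3 Noisy regression in high dimension

Label noise keeps near ties rare, even when the subset and target depend on the data. Let $(x_i,y_i)$ be i.i.d., with $\mathbb Ee^{u^\top x}\le e^{\|u\|^2/2}$ for all $u\in\mathbb R^p$. Assume that $y$ given $x$ has density at most $1/\sigma$. No linear model is assumed. Train by least squares with any ridge $\lambda\ge0$.

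**Theorem 6.3 (All radii at once).** *There are absolute constants $C,C'$ with the following property. Let $N\ge3$ and $p<N$. With probability at least $1-1/N$, the statement below holds simultaneously for all $k,S,q,\lambda$, all $m>0$ and differentiable $m$-strongly convex targets, and all references $\bar w\in\mathcal P$ with $H\succ0$.*

*Put $\alpha=\max_i|x_i^\top v|$. If $\eta:=C\alpha N\log^2N/(\sigma km)\le1$, then*

$$\max_{T\in\mathcal C_{\le q}}F(w_T)-F(\bar w)\le(1+\eta)G+C'\,\frac{\alpha^2}m\,\frac{p^2\log^3N}{k^2}.$$

*This bound is certified by Theorem 5.1 with explicit $c_i$.*

When $N=O(k)$, the condition asks that the observed response $\alpha$ be at most a constant times $\sigma m/\log^2N$. A subset that satisfies it and is top-$k$ under its own scores has global regret $\widetilde O(\alpha^2p^2/(mk^2))$.

The verification of (1) cannot reach these radii when $\lambda=0$. LS Theorem C.10 requires $q\zeta_0<k$, where $\zeta_0$ is the operator-norm diameter of the matrices $H^{-1/2}x_ix_i^\top H^{-1/2}$. These have rank at most one and average to $I$ over $S$. One of them therefore has norm at least $p$, so $\zeta_0\ge p-1$. For $p\ge2$, the verification fails at every $q\ge k/(p-1)$, however small $\alpha$ is.

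## 7 Conclusion

We asked how small the correction in a post hoc certificate can be. Given how heterogeneity is distributed over score gaps, the worst-case answer is $2\varepsilon_\varphi q/k$, and one shared computation attains it. The certificate contains the bound of LS and can be exponentially smaller. The improvement uses example-wise information, and dispensing with a containing region requires positive net target curvature. Our results are analytical, so the size of the improvement on the benchmarks of LS remains to be measured.

## References

A. Ageev and M. Sviridenko. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization*, 8, 2004.

Anonymous. From local scores to post hoc certificates. Submission to ICLR 2027, 2026.

A. Beck and M. Teboulle. Global optimality conditions for quadratic optimization problems with binary constraints. *SIAM Journal on Optimization*, 11(1), 2000.

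O. Bousquet, S. Boucheron, and G. Lugosi. Introduction to statistical learning theory. In *Advanced Lectures on Machine Learning*, 2004.

T. Broderick, R. Giordano, and R. Meager. An automatic finite-sample robustness metric. arXiv:2011.14999, 2020.

R. Giordano, W. Stephenson, R. Liu, M. Jordan, and T. Broderick. A Swiss army infinitesimal jackknife. *AISTATS*, 2019.

P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

P. Hammer and A. Rubin. Some remarks on quadratic programming with 0-1 variables. *RAIRO*, 4, 1970.

M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. *ICML*, 2013.

R. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

P. W. Koh and P. Liang. Understanding black-box predictions via influence functions. *ICML*, 2017.

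L. Konrad and N. Kuschnig. Finding most influential sets. *ICML*, 2026. arXiv:2606.05919.

S. Lacoste-Julien. Convergence rate of Frank–Wolfe for non-convex objectives. arXiv:1607.00345, 2016.

E. Mammen and A. Tsybakov. Smooth discrimination analysis. *Annals of Statistics*, 27(6), 1999.

A. Moitra and D. Rohatgi. Provably auditing ordinary least squares in low dimensions. *ICLR*, 2023.

J. Moré and D. Sorensen. Computing a trust region step. *SIAM Journal on Scientific and Statistical Computing*, 4(3), 1983.

I. Rubinstein and S. Hopkins. Robustness auditing for linear regression: To singularity and beyond. *ICLR*, 2025.

I. Rubinstein and S. Hopkins. On the accuracy of Newton step and influence function data attributions. *ICML*, 2026. arXiv:2512.12572.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

T. Weiner, E. Azar, and B. Nadler. A fast algorithm for the most influential subset selection problem. arXiv:2612.49371, 2026.

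M. Xia, S. Malladi, S. Gururangan, S. Arora, and D. Chen. LESS: Selecting influential data for targeted instruction tuning. *ICML*, 2024.

## A Gap calculus and certificates

### A.1 Gaps and geometric inputs

*Proof of Lemma 3.1.* Let $s_i=h_i-\tau_{\rm in}$ on $S$ and $s_i=h_i-\tau_{\rm out}$ off $S$. By construction, $s_i\ge0$ on $T^*$ and $s_i\le0$ off $T^*$. The vector $\delta=w_{T^*}-w$ has the same sign pattern and sums to zero. Hence

$$h^\top\delta=\sum_ig_i|\delta_i|+(\tau_{\rm out}-\tau_{\rm in})\sum_{i\notin S}\delta_i.$$

The last term vanishes if the thresholds coincide or if $\mathcal C=\mathcal C_q$. In the remaining case, the first $k$ examples include more than $q$ nonmembers of $S$. All added examples are then among the first $k$, and no removed example is. Thus $\tau_{\rm out}\ge\tau_{\rm in}$. Also $\sum_{i\notin S}\delta_i=q/k-\sum_{i\notin S}w_i\ge0$. □

*Proof of Lemma 4.2.* (a) Let $f(t)=F(w_S+td)$, so that $f'(0)=h^\top d$. LS Assumption 4.1 and LS Equations (8)–(9) give a response energy $E_H(t)\ge0$ with

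$$f''(t)\le-m_qE_H(t)+\beta_q\|d\|_1\sqrt{E_H(t)},\qquad E_H(t)\le\bar z_q^2\|d\|_1^2=\rho^2.$$

Put $\bar E=\int_0^12(1-t)E_H(t)\,dt\le\rho^2$. Taylor's formula and Jensen's inequality yield

$$f(1)-f(0)\le h^\top d-\tfrac12m_q\bar E+\tfrac12\beta_q\|d\|_1\sqrt{\bar E}.$$

This is (2) for any $X\succeq0$ of trace $\bar E$.

(b) At $\theta=\theta(w_T)$, stationarity gives $0=v^\top\nabla_\theta L(\theta,\bar w)+\sum_id_iv^\top\nabla\ell_i(\theta)$. Add this to the gain and use $\sum_id_i=0$:

$$R(\bar\theta)-R(\theta)=h^\top d+\sum_id_i\big(v^\top\nabla\ell_i(\theta)-h_i-e_0(\theta)\big)-\big[R(\theta)-R(\bar\theta)-v^\top\nabla_\theta L(\theta,\bar w)\big].$$

Conditions (3) and (4) now give (2) with $X=uu^\top$. □

*Proof of Proposition 4.5.* Take $e_0=0$. In (a), $v^\top\nabla_\theta L(\theta,\bar w)=v^\top Hu=\nabla R(\bar\theta)^\top u$, so (3) is strong convexity. Also $v^\top\nabla\ell_i(\theta)-h_i=(x_i^\top v)(x_i^\top u)$, which gives (4).

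In (b), put $a=v^\top x_i$ and $b=U^\top x_i$. Under the softmax distribution at any parameter,

$$D^2\ell_i[v,U]=\operatorname{Cov}(a,b),\qquad D^3\ell_i[v,U,U]=\mathbb E\big[(a-\mathbb Ea)(b-\mathbb Eb)^2\big].$$

A variance is at most a quarter of the squared range. Thus $\operatorname{Var}a\le\alpha_i^2/4$ and $\operatorname{Var}b\le\|b\|^2/2$. It follows that $|D^2\ell_i[v,U]|\le\alpha_i\|b\|/\sqrt8$, and integrating along the segment from $\bar\theta$ to $\theta$ gives (4). Likewise $D^3\ell_i[v,U,U]\le\alpha_i\|b\|^2/2$. The left side of (3) therefore has Hessian at least $M$ everywhere. Its value and gradient vanish at $\bar\theta$, which proves (3). □

For the comparison with LS Corollary C.20, let $\|x_i\|\le B$, $M_R=mI$ and $a_0=\|\nabla R(\bar\theta)\|_{H^{-1}}$. Its parameters are $x=B^2/\lambda$ and $z=B^2a_0/(m\sqrt x)$. Since $\alpha_i\le\sqrt2B\|v\|\le\sqrt{2x}\,a_0$, we obtain $M\succeq m(1-xz/\sqrt2)I$.

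### A.2 The main certificate

*Proof of Theorem 4.3.* Fix $T\in\mathcal C$. Then $|d_i|=1/k$ on $S\triangle T$, a set of size at most $2q$, and $d_i=0$ elsewhere. If $i\in S\triangle T$ and $\hat g_i>0$, then $i\notin S\triangle T^*$, so $i\in T\triangle T^*$. Lemma 3.1 at $w_T$ therefore gives

$$h^\top d+\frac1k\sum_{i\in S\triangle T}\hat g_i\le G.\tag{10}$$

Apply $\sqrt y\le c+y/(4c)$ with $y=\langle B_i,X\rangle$ and $c=\varepsilon+\hat g_i$. By (5),

$$\sum_i|d_i|\langle B_i,X\rangle^{1/2}\le\frac{2\varepsilon q}k+\frac1k\sum_{i\in S\triangle T}\hat g_i+\frac12\langle M+\nu I,X\rangle.$$

Substitute this into (2), then use (10) and $\operatorname{tr}X\le\rho^2$. This proves the gain bound and (6).

Now take the inputs of Lemma 4.2(a), and any $\nu\ge0$ with $m_q+\nu>0$. The sorted test passes for every $\varepsilon>(q/k)\beta_q^2/(4(m_q+\nu))$. The infimum of the correction is thus at most

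$$2\Big(\frac qk\Big)^2\Big[\frac{\beta_q^2}{4(m_q+\nu)}+\nu\bar z_q^2\Big].$$

If $m_q>0$ and $\beta_q\le2m_q\bar z_q$, choose $\nu=0$, and the bracket equals $\beta_q^2/(4m_q)=P_q$. Otherwise choose $\nu=\beta_q/(2\bar z_q)-m_q\ge0$, and it equals $\beta_q\bar z_q-m_q\bar z_q^2=P_q$. In this second case, let $\nu\to\infty$ if $\bar z_q=0$, and let $\nu\downarrow-m_q$ if $\beta_q=0$. □

*Proof of Corollary 4.4.* Since $1/(\varepsilon+g)=\int_g^\infty(\varepsilon+t)^{-2}dt$, condition (7) gives

$$\frac1k\sum_i\frac{B_i}{\varepsilon+\hat g_i}\preceq\Big(\int_0^\infty\frac{\varphi(t)}{(\varepsilon+t)^2}\,dt\Big)M.$$

The pooled test thus passes with $\nu=0$ for every $\varepsilon>\varepsilon_\varphi$. Let $\varepsilon\downarrow\varepsilon_\varphi$.

On $\mathcal C_{\le q}$ we have $w_S\in\mathcal P$, so Lemma 3.1 gives $k^{-1}\sum_{i\in S\triangle T^*}g_i\le G$. Hence (10) holds with $g_i$ and $2G$ in place of $\hat g_i$ and $G$. The rest of the argument is unchanged. □

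**Remark A.1 (The optimized endpoint bound).** In the notation of LS Proposition I.5, its proof bounds the gain above the prediction by $a^\top u-\frac12u^\top(H_R-K_p)u+(q/k)\eta_p\|u\|$, with $\|u\|\le\rho_q$. Let $D=H_R-K_p+(2\mu-\zeta)I\succ0$. Completing the square gives (2) with $M=(\zeta-2\mu)I$, $B_i=\eta_p^2I/4$ and the added constant $\frac12a^\top D^{-1}a$. Taking $\nu=2\mu$ and $\varepsilon\downarrow q\eta_p^2/(4k\zeta)$ recovers LS Equation (209).

### A.3 Near ties and rounding

*Proof of Theorem 5.1.* Fix $T\in\mathcal C$. Since $|d_i|\le1/k$, each $i$ with $B_i\ne0$ satisfies

$$|d_i|\langle B_i,X\rangle^{1/2}\le c_i|d_i|+\frac{\langle B_i,X\rangle}{4kc_i}.$$

The last terms sum to at most $\frac12\langle M,X\rangle$. By (2),

$$F(w_T)-F(\bar w)\le h^\top d+\sum_ic_i|d_i|\le h^\top d+\eta\sum_ig_i|d_i|+E.$$

Put $D=h^\top(w_{T^*}-w_T)\ge0$, so that $h^\top d=G-D$. Lemma 3.1 at $w_T$ and at $\bar w$, with the triangle inequality, gives $\sum_ig_i|d_i|\le D+G$. The total is at most $(1+\eta)G-(1-\eta)D+E$. □

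*Proof of Proposition 5.2.* The first inequality is (9). For the second, consider the polytope of $w\in[0,1/k]^N$ that agree with $\bar w$ in the values of

$$\sum_iw_i,\qquad\sum_{i\notin S}w_i,\qquad\sum_iw_i\nabla\ell_i(\bar\theta).$$

It lies in $\mathcal P$, and $\bar\theta$ is stationary for each of its points. Thus $F=F(\bar w)$ on it. At any of its vertices, $z=kw$ has at most $p+2$ fractional coordinates.

We round such a vertex by pipage steps (Ageev & Sviridenko, 2004). The function

$$\Phi(z)=F(z/k)-\frac\Lambda{4k^2}\sum_iz_i(1-z_i)$$

is convex along each direction $e_i-e_j$. Given two fractional coordinates, we can therefore move along this line, in one of its two directions, until one becomes integral, without decreasing $\Phi$.

Pair coordinates on the same side of $S$ while possible. Since $\sum_iz_i=k$, either no fractional coordinate remains, or one remains on each side and they sum to one. A final step then rounds $\sum_{i\notin S}z_i\le q$ to an adjacent integer, which is still at most $q$. We reach $T\in\mathcal C$ with $F(w_T)\ge F(\bar w)-\Lambda(p+2)/(16k^2)$. □

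## B Sharpness and computational boundaries

### B.1 An extremal block

**Lemma B.1.** *Under the hypotheses of Theorem 6.1, there are positive rational pairs $(t_j,b_j)$, $j=1,\dots,J$, with means $\bar t,\bar b$, such that*

$$\frac{2\omega}J\sum_{j:\,t_j\le t}b_j^2\le\varphi(t)\quad\text{for all }t\ge0,\qquad\omega\bar b^2-\bar t>\varepsilon.$$

*Proof.* Since $\varepsilon<\varepsilon_\varphi$, the integral in (8) exceeds $2$. By monotone convergence, this remains true for some nondecreasing step function below $\varphi$ that starts at zero and has finitely many jumps $\mu_l>0$ at rational points $s_l>0$. Thus $I_1:=\sum_l\mu_l/(\varepsilon+s_l)>2$. Set

$$I_2=\sum_l\frac{\mu_l}{(\varepsilon+s_l)^2},\qquad\pi_l=\frac{\mu_l}{I_2(\varepsilon+s_l)^2},\qquad\beta_l=(\varepsilon+s_l)\sqrt{\frac{I_2}{2\omega}}.$$

Then $\sum_l\pi_l=1$ and $2\omega\pi_l\beta_l^2=\mu_l$. Moreover,

$$\omega\Big(\sum_l\pi_l\beta_l\Big)^2-\sum_l\pi_ls_l=\frac{I_1^2}{2I_2}-\Big(\frac{I_1}{I_2}-\varepsilon\Big)>\varepsilon.$$

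Decrease each $\beta_l$ slightly to a rational. Then approximate $\pi$ by a rational probability vector $(n_l/J)_l$, keeping both this strict inequality and $2\omega(n_l/J)\beta_l^2\le\mu_l$. Take $n_l$ copies of $(s_l,\beta_l)$. □

### B.2 A quadratic realization

Let $N=2k$, and set $\sigma_i=-1$ on $S$ and $\sigma_i=1$ off $S$. Give each example a triple $(t_i,b_i,\chi_i)$, with $0\le t_i\le t_{\max}$, $0\le b_i\le b_{\max}$ and $\chi_i\in\mathbb R^s$. A *blank* has the zero triple, and we require $S$ to contain one.

For $\theta=(\theta_1,\theta_2,\theta')\in\mathbb R^{2+s}$ and constants $A\ge4b_{\max}$ and $K\ge0$, define

$$f_i(\theta)=\sigma_i\Big[\frac{(b_i\theta_2-t_i)\theta_1}A-b_i\theta_2+K\chi_i^\top\theta'\Big],$$

$$\ell_i=\tfrac12\|\theta\|^2+f_i-\frac1k\sum_{j\in S}f_j,\qquad R=A\theta_1+\tfrac12\|\theta\|^2.$$

Each Hessian differs from $I$ by at most $2b_{\max}/A\le1/2$ in norm. Since $L(\theta,w_S)=\|\theta\|^2/2$, we have $\bar\theta=0$, $H=I$ and $v=Ae_1$.

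Up to a common constant, $h_i=-\sigma_it_i$. Thus $S$ is top-$k$, and on $\mathcal C_{\le q}$ the gaps are $\hat g_i=t_i$. Condition (3) holds with equality for $M=I$. Up to a term common to all examples, $v^\top\nabla\ell_i(\theta)-h_i=\sigma_ib_i\theta_2$. Hence (4) holds with $B_i=b_i^2e_2e_2^\top$.

For an alternative $T$, let $(t,b,\chi)=k^{-1}\sum_{i\in S\triangle T}(t_i,b_i,\chi_i)$. Then $t\le2t_{\max}$, $b\le2b_{\max}$, and the local prediction is $-t$. The stationarity equations for $T$ are

$$A\theta_1=t-b\theta_2,\qquad\theta_2-b=-b\theta_1/A,\qquad\theta'=-K\chi.$$

They give $\theta_1=(t-b^2)/(A-b^2/A)$. Substituting them into $-A\theta_1-\|\theta\|^2/2$ gives the exact gain

$$F(w_T)-F(w_S)=\frac{b^2}2-t-\frac{K^2\|\chi\|^2}2-\frac12\Big(1+\frac{b^2}{A^2}\Big)\theta_1^2.\tag{11}$$

The last term is $O(A^{-2})$, with a constant depending only on $t_{\max}$ and $b_{\max}$.

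### B.3 Hardness and separation

*Proof of Theorem 6.1.* We reduce from EXACT COVER, which is NP-complete (Karp, 1972). Given $n\ge1$ subsets of a nonempty universe $[s]$, it asks whether some of them partition $[s]$.

Fix the block of Lemma B.1 and a constant $C_0\ge2$. Let $q$ be the least multiple of the numerator of $\omega$ with $q\ge C_0(n+J)$. Put $k=q/\omega$ and $r=\lfloor(q-n)/J\rfloor$. Then $rJ+n\le q\le k$ and $rJ/q\ge1-1/C_0$. Use the realization above, with $K=4k^2b_{\max}$ and the following examples.

- Place $r$ copies of the block inside $S$ and $r$ copies outside. Each of these examples has $\chi_i=-\mathbf 1/(2rJ)$.
- For each input set, place outside $S$ one example with $t_i=b_i=0$ and with $\chi_i$ equal to the set's indicator.
- Fill both sides with blanks. At least $n$ blanks lie in $S$.

Since $2r/k\le2\omega/J$, Lemma B.1 gives (7). The instance therefore lies in $\mathcal I_\varphi$.

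Suppose an exact cover exists. Exchange all block examples, add the examples of the cover, and remove equally many blanks. The radius is at most $q$, and

$$\chi=0,\qquad b=2\omega(rJ/q)\bar b,\qquad t=2\omega(rJ/q)\bar t.$$

As $C_0,A\to\infty$, the gain (11) tends to $2\omega(\omega\bar b^2-\bar t)>2\omega\varepsilon$, uniformly over inputs. Fix integers $C_0$ and $A$ for which the gain always exceeds $2\omega\varepsilon$. They depend only on $\varphi,\omega,\varepsilon$, so the reduction runs in polynomial time.

Suppose no exact cover exists. An exchange with no block example has $b=t=0$, so its gain is nonpositive. Any other exchange uses a fraction $\psi\in(0,1]$ of the $2rJ$ block examples. Each coordinate of $k\chi$ is then an integer cover count minus $\psi$. If $\psi<1$, every coordinate has magnitude at least $1/(2rJ)$. If $\psi=1$, some coordinate has magnitude at least $1$. In both cases $\|\chi\|\ge1/(2k^2)$, so $K\|\chi\|\ge2b_{\max}\ge b$. By (11), the gain is again nonpositive, and the regret is zero.

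This proves hardness. The instances with a cover, for $\varepsilon\uparrow\varepsilon_\varphi$, together with Corollary 4.4 give the supremum. A valid bound with slack at most $2\omega\varepsilon$ would distinguish the two cases. □

*Proof of Proposition 6.2.* Use the realization with $s=0$. On each side, place $q$ examples with $t_i=\gamma$ and $b_i^2=\kappa\gamma k/(2q)$, and $k-q\ge q$ blanks. The left side of (7) is zero for $t<\gamma$ and is $\kappa\gamma e_2e_2^\top$ afterwards, so the instance lies in $\mathcal I_\varphi$. Exchanging blanks shows that $\Gamma_q=0$.

Exchanging all nonblank examples gives $b^2/2=\kappa\gamma q/k$. By (11), this exchange exceeds its prediction $-t$ by $\kappa\gamma q/k-O(A^{-2})$. Taking $A$ large proves the bound on $D_q$.

Finally, the pooled test on $\mathcal C_{\le q_{\max}}$ with $\nu=0$ reads $\kappa\gamma\le2(\varepsilon+\gamma)$. When $\kappa\le2$, it holds for every $\varepsilon>0$. □

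## C Uniform control of near ties

*Proof of Theorem 6.3.* The constants $C_1,C_2,C_3$ below are absolute. We establish two events that depend only on the data, and then apply Theorem 5.1.

**Small sets have small Gram matrices.** Fix $I\subseteq[N]$ with $|I|=n\ge1$. For unit vectors $z\in\mathbb R^I$ and $u\in\mathbb R^p$, independence gives $\Pr(\sum_{i\in I}z_ix_i^\top u>s)\le e^{-s^2/2}$.

The two spheres have $1/4$-nets of sizes at most $9^n$ and $9^p$, and an operator norm is at most twice the maximum over such nets (Vershynin, 2018, Section 4.4). Take $s^2=2(p+n)\log9+2(n+3)\log N$, and apply a union bound over nets, sets and sizes. With probability at least $1-N^{-2}$,

$$\Big\|\sum_{i\in I}x_ix_i^\top\Big\|\le C_1(p+|I|\log N)\qquad\text{for all }I\subseteq[N].\tag{12}$$

**Few scores lie near any threshold.** For $\theta,v\in\mathbb R^p$, $\tau\in\mathbb R$ and $t>0$, consider

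$$\mathcal A=\big\{(x,y):|(x^\top\theta-y)\,x^\top v-\tau|<t\,|x^\top v|\big\}.$$

Given $x$, this set confines $y$ to an interval of length at most $2t$. Hence $P(\mathcal A)\le2t/\sigma$.

After squaring, membership is determined by the sign of a polynomial of degree at most four in $D=2p+2$ parameters. By Warren's theorem, $n\ge D$ polynomials of degree at most $d$ in $D$ variables have at most $(8edn/D)^D$ sign patterns (Goldberg & Jerrum, 1995). The growth function of this class of sets therefore satisfies $\log\Pi(2N)=O(p\log N)$.

Let $P_N$ be the empirical measure. The relative Vapnik–Chervonenkis inequality (see Bousquet et al., 2004) states that, with probability at least $1-\delta$, all sets in the class satisfy

$$P_N(\mathcal A)-P(\mathcal A)\le2\sqrt{P_N(\mathcal A)\,\Xi},\qquad \Xi=\frac{\log\Pi(2N)+\log(4/\delta)}N.$$

This implies $P_N(\mathcal A)\le2P(\mathcal A)+4\Xi$. With $\delta=1/(2N)$, we obtain

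$$NP_N(\mathcal A)\le4Nt/\sigma+C_2p\log N\qquad\text{for all }\theta,v,\tau,t.\tag{13}$$

Events (12) and (13) hold together with probability at least $1-1/N$. The rest of the proof is deterministic.

**Applying the certificate.** Put $a_i=x_i^\top v$, so that $h_i=(x_i^\top\bar\theta-y_i)a_i$. Proposition 4.5(a) and Lemma 4.2(b) give Assumption 4.1 with $M=mI$ and $B_i=a_i^2x_ix_i^\top$. If $\alpha=0$, take every $c_i=0$ in Theorem 5.1. Otherwise, let

$$I(t)=\{i:\eta g_i<t|a_i|\}.$$

Applying (13) at both thresholds gives $|I(t)|\le8Nt/(\eta\sigma)+2C_2p\log N$. Combining this with $|I(t)|\le N$ and (12) yields

$$\Big\|\sum_{i\in I(t)}x_ix_i^\top\Big\|\le C_3\Big(N\log N\,\min\Big\{\frac t{\eta\sigma},1\Big\}+p\log^2N\Big).$$

Set $\xi=\eta\sigma p/(4N)$ and $c_i=\max\{\eta g_i,\xi|a_i|\}$. When $a_i\ne0$,

$$\frac{a_i^2}{c_i}=|a_i|\int_\xi^\infty\mathbf 1\{i\in I(t)\}\,\frac{dt}{t^2}.$$

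Integrating the previous bound therefore gives

$$\Big\|\sum_{i:\,B_i\ne0}\frac{B_i}{c_i}\Big\|\le\frac{C_3\alpha N}{\eta\sigma}\Big[\log N\Big(1+\log\frac{4N}p\Big)+4\log^2N\Big]\le\frac{8C_3\alpha N\log^2N}{\eta\sigma}.$$

With $C=4C_3$, the last expression equals $2km$. The matrix condition of Theorem 5.1 thus holds, and $\xi=C_3\alpha p\log^2N/(km)$.

Only indices in $I(\xi)$ contribute to $E$, and each contributes at most $\alpha\xi/k$. Hence

$$E\le\frac{\alpha\xi}k\,(2p+2C_2p\log N)\le2C_3(1+C_2)\,\frac{\alpha^2p^2\log^3N}{mk^2}.\qquad\square$$
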